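# Matrix Completion in Group Testing without Labels: Algorithms and a Sharp Low-Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-adaptive group testing finds about $d$ defective items among $n$ using pooled tests described by a binary measurement matrix $\mathbf M$. Tran and Bui asked how to restore $\mathbf M$ after each entry has been erased with probability $q$. They assumed that every sample is labelled with its defective set. We remove this assumption: only the erased matrix and the outcomes of $s$ samples are observed.

Consider a Bernoulli design with $d=n^\theta$ and $\Theta(d\ln n)$ tests. Let $n^{-\gamma+o(1)}$ be the probability that all tests of a typical non-defective item are positive. We show that the computational threshold, in the low-degree sense, is
$$s^*=\max\{\,n/d,\ (n/d)^2\,n^{-(1-q)\gamma}\,\}$$
up to a factor $n^{o(1)}$. Above it, a polynomial-time algorithm completes almost all columns, and all columns under two explicit conditions. Below it, no polynomial of degree $o(\ln^2 n)$ in the outcomes asymptotically improves on the prior guess, even with $o(n/d)$ labelled samples.

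Under the same two conditions, $(n/d)^{1+\varepsilon}$ unlabelled samples suffice in quasi-polynomial time. A polynomial gap between statistical and low-degree sample complexity therefore opens at a critical erasure probability. The lower bound holds in the noiseless model. It follows from a leave-one-out inequality for polynomials, which we prove by a continuity argument.

## I. Introduction

In group testing, a test pools several items and is positive exactly when one of them is defective. A decoder normally knows which items went into which test. In the matrix completion in group testing (MCGT) problem of Tran and Bui [1], part of this record is lost. It must be restored from samples, each consisting of a defective set and its outcome vector. In this paper the samples consist of outcome vectors alone.

Formally, let $\mathbf M=(m_{ik})\in\{0,1\}^{t\times n}$ have Bernoulli$(p)$ entries, and let $\mathbf X=(x_{kj})\in\{0,1\}^{n\times s}$ have Bernoulli$(\rho)$ entries. The outcome matrix is
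$$\mathbf Y=\mathbf M\odot\mathbf X,\qquad y_{ij}=\bigvee_{k=1}^n(m_{ik}\wedge x_{kj}).$$
The missing matrix $\mathbf G=(g_{ik})$ is obtained by replacing each entry of $\mathbf M$ by $\blacksquare$ with probability $q$. All these choices are independent. The task is to recover $\mathbf M$ from $(\mathbf G,\mathbf Y)$.

We fix known constants $\theta,q\in(0,1)$ and $\lambda,a,\sigma>0$, let $n\to\infty$, and set
$$d=n^\theta,\qquad \rho=\frac dn,\qquad p=\frac\lambda d,\qquad t=\Big\lceil\frac{a\ln n}{p}\Big\rceil,\qquad s=\lceil n^\sigma\rceil .$$
Thus a sample has $d$ defectives on average, whereas in [1] it has exactly $d$. A test is positive with probability $\mu+o(1)$, where $\mu=1-e^{-\lambda}$. Define
$$\gamma=a\ln(1/\mu),\qquad \sigma^*=\max\{\,1-\theta,\ 2(1-\theta)-(1-q)\gamma\,\}. \tag{1}$$

### A. Motivation

*1) The cost of labels.* Labels make random instances of MCGT easy. A labelled sample with $x_{kj}=1$ and $y_{ij}=0$ proves that $m_{ik}=0$, and $O((n/d)\ln n)$ labelled samples certify all zeros in this way. However, a label is exactly what group testing is meant to find. A laboratory with a damaged pooling record keeps producing outcomes, but it does not produce labels. In the connectome application of [1], a label requires recording both neuron populations at once.

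*2) Between completion and factorization.* Tran and Bui place MCGT between matrix completion and Boolean matrix factorization, and they consider its worst-case complexity. Without labels, $q$ interpolates between ordinary decoding ($q=0$) and factorization with no side information ($q=1$). We ask where on this path typical instances become hard.

### B. Related work

*1) Group testing.* The method of [1] turns each row of $\mathbf G$ into a group testing instance whose design is read from $\mathbf X$. It then applies the decoders of [2]. It has no counterpart when $\mathbf X$ is hidden. When $\mathbf M$ is known, separate decoding [3] approximately recovers a defective set if $\gamma>1-\theta$. Coja-Oghlan et al. [4] determined low-degree thresholds for detection from one outcome vector with a known design.

*2) Matrix completion.* In low-rank completion [5] and Boolean completion [6], entries of the product are missing. Here the product is fully observed, one factor is partly observed, and the other is hidden.

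*3) Boolean matrix factorization.* Moment methods learn noisy-OR networks [7], [8] and symmetric sparse Boolean factorizations [9]. The closest work is that of Göbel, Ruff and Schiller [10]. They efficiently recover the cliques of a dense random intersection graph on $N$ vertices when the cliques have size $\gg\sqrt{N\ln N}$. They also give planted-clique evidence for a square-root barrier in their model, which allows independent noise edges. That barrier corresponds to the limit $q\to1$ in (1). These works do not treat a partly known factor.

Our first algorithm adapts two planted-clique ideas: counting degrees [11], and passing to the common neighbourhood of known clique vertices [12].

*4) Low-degree estimation.* We use the framework of Schramm and Wein [13], developed further in [14], [15]. The lower bounds in those papers exploit observation noise that is independent given the latent variables. In our model $\mathbf Y$ is determined by the factors, and an item is hidden only by the other items. Our proof combines two familiar devices, leaving one item out and the continuity method, to handle this dependence.

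### C. Notation

A *cell* is a pair $\xi=(i,j)\in[t]\times[s]$. The letter $c$ denotes a positive constant that may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$.

| Notation | Definition |
|---|---|
| $A_k$ | $\{i:m_{ik}=1\}$, the tests containing item $k$ |
| $S_k$ | $\{i:g_{ik}=1\}$, the known part of $A_k$ |
| $U_k$ | $A_k\setminus S_k$, the erased part of $A_k$ |
| $E_k$ | $\{i:g_{ik}=\blacksquare\}$ |
| $B_k$ | $\{j:x_{kj}=1\}$, the samples in which $k$ is defective |
| $F_k$ | The rectangle $A_k\times B_k$, so that $\mathbf Y$ is the indicator of $\bigcup_kF_k$ |
| $\pi_{ik}$ | $\Pr(i\in A_k\mid\mathbf G)\in\{0,p,1\}$ |
| $c_0$ | $\min\{\theta,1-\theta\}/4$ |
| $r$ | A large constant such that w.h.p. any two sets $A_k$ share fewer than $r$ tests |

**Definition 1.** A *degree-$D$ estimator* is a family $(f_{ik})$ of real polynomials of degree at most $D$ in the entries of $\mathbf Y$. The coefficients may be arbitrary functions of $\mathbf G$. Set
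$$\mathrm{MMSE}_D=\inf_{(f_{ik})}\ \frac{\sum_{i,k}\mathbb E(f_{ik}-m_{ik})^2}{tnq\,p(1-p)} .$$
Copying the known entries and guessing $p$ for the erased ones gives the value $1$.

### D. Contributions

1. For $\sigma>\sigma^*$, we complete all but a vanishing fraction of the columns in time $O(nts)$. Moreover $\mathrm{MMSE}_D\to0$ for some $D=O(\ln n)$ (Theorem 1).
2. For $\sigma<\sigma^*$, we prove that $\mathrm{MMSE}_D\to1$ for every $D=o(\ln^2n)$. This remains true with $o(n/d)$ labelled samples (Theorem 3). It is the main result of the paper.
3. We complete $\mathbf M$ exactly (Theorem 2) under the conditions
$$\gamma>1-\theta\qquad\text{and}\qquad a(1-q^2)>1. \tag{2}$$
The first is the condition for separate decoding with $\mathbf M$ known. If the second is strictly reversed, no number of unlabelled samples suffices (Proposition 1).

Under (2) this gives the following phase diagram.

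| Sample exponent | Completion of $\mathbf M$ |
|---|---|
| $\sigma<1-\theta$ | Impossible |
| $1-\theta<\sigma<\sigma^*$ | Exact in time $n^{O(\ln n)}$, but degree $o(\ln^2 n)$ gives trivial error |
| $\sigma>\sigma^*$ | Exact in polynomial time |

The middle phase exists precisely when $q>1-(1-\theta)/\gamma$. For example, take $\theta=1/3$, $\lambda=1$ and $a=4$. The phase appears at $q\approx0.637$. At $q=0.8$ the statistical exponent is $2/3$, while $\sigma^*\approx0.966$.

Theorem 3 is an unconditional statement about polynomials. It is evidence, but not proof, that all polynomial-time algorithms fail in the middle phase.

## II. Completion from outcome vectors

We first complete the columns whose number of known ones is not unusually small. We then remove their contribution from the outcomes, which exposes the remaining columns.

### A. Construction

Fix an item $k$ and keep the samples in which all tests of $S_k$ are positive. About $\rho s$ of these contain $k$, and about $sn^{-(1-q)\gamma}$ pass by accident. A further test of $A_k$ stands out once $\rho s$ exceeds the square root of the number of samples kept. This explains (1). To cancel the bias from other items, we centre a constant number of the outcomes.

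Let $\varepsilon>0$ be a small constant, let $r_1,r_2$ be large constants, and put
$$w_1=\lfloor((1-q)a-\varepsilon)\ln n\rfloor,\qquad w_2=\lfloor(a-\varepsilon)\ln n\rfloor .$$
To *merge* a family of sets, form, for each $r$-set contained in some member, the union of all members containing it. Then discard duplicates.

**Algorithm 1 (Filter).** For every $k$ with $|S_k|\ge w_1+r_1$:

1. Let $S$ be the first $w_1$ elements of $S_k$, and let $I$ be the next $r_1$.
2. For each $i\in E_k$, compute
$$\hat m_{ik}=\frac1{\rho s}\sum_{j=1}^s\ \prod_{i'\in S}y_{i'j}\prod_{i'\in I\cup\{i\}}\frac{y_{i'j}-\mu}{1-\mu}.$$
3. Fill entry $(i,k)$ with $1$ if $\hat m_{ik}>1/2$, and with $0$ otherwise.

**Algorithm 2 (Search).** Accept each $w_2$-set of tests that is entirely positive in at least $(1+\mu)\rho s/2$ samples. Merge the accepted sets.

**Algorithm 3 (Finish).** Start from the list of column supports of size at least $w_2$ produced by Algorithm 1 or 2.

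1. For each sample, take its set of positive tests. Remove the union of all listed supports contained in that set, and call the remainder the *residual*.
2. Accept each $r_2$-set contained in at least $\rho se^{-2\lambda r_2}/4$ residuals. Merge the accepted sets and add the results to the list.
3. Find a perfect matching between the list and the columns of $\mathbf G$ in which matched columns agree on all unerased entries. Output the resulting matrix.

### B. Recovery guarantees

**Theorem 1.** Let $\sigma>\sigma^*$. W.h.p., Algorithm 1 completes at least $n-n^{1-c}$ columns and makes no error. It uses $O(nts)$ arithmetic operations. Moreover, $\mathrm{MMSE}_D\to0$ for some $D=O(\ln n)$.

**Theorem 2.** Assume (2).

1. If $\sigma>\sigma^*$, Algorithms 1 and 3 output $\mathbf M$ w.h.p. in polynomial time.
2. If $\sigma>1-\theta$, Algorithms 2 and 3 output $\mathbf M$ w.h.p. in time $n^{O(\ln n)}$.

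The proofs are in Appendices A and B.

### C. Infeasible recovery

Tran and Bui close by asking about instances that no number of samples can resolve. Without labels, the obstruction is a pair of columns that can be exchanged without contradicting $\mathbf G$. The following is proved in Appendix C.

**Proposition 1.** If $a(1-q^2)<1$, then for any number of samples, every estimator based on $(\mathbf G,\mathbf Y)$ equals $\mathbf M$ with probability $o(1)$.

## III. On the number of samples needed by low-degree estimators

**Theorem 3.** Let $\sigma<\sigma^*$ and $D=o(\ln^2n)$. Then $\mathrm{MMSE}_D\to1$. This holds even if the coefficients may also depend arbitrarily on $s_0=o(n/d)$ additional independent labelled samples. If $\sigma<1-\theta$, no restriction on $D$ is needed.

We first reveal a few atypical items and reduce the theorem to a leave-one-out inequality, Theorem 4. Lemmas 1 and 2 show that two operator bounds imply inequalities of this kind. Lemma 3 shows that these inequalities in turn imply the same operator bounds with better constants. A continuous path from independent outcomes to the true model then closes the argument.

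### A. On leaving one item out

Suppose first that $\sigma<1-\theta$. Reveal all defective sets, and the columns of all items that are ever defective. An item is ever defective with probability at most $\rho(s+s_0)=o(1)$. The erased entries of the other items keep their prior law, which proves this case.

From now on assume $D\ge1$ and
$$1-\theta\le\sigma<2(1-\theta)-(1-q)\gamma .$$
Put $w=\lfloor((1-q)a+\varepsilon)\ln n\rfloor$ and $\beta=(1+\varepsilon)/\mu$. We have $\rho s\ge1$. For a sufficiently small constant $\varepsilon>0$ and large $n$,
$$\rho\beta^w\le\rho^2s\beta^w\le n^{-\varepsilon}. \tag{3}$$

Call $k$ *light* if $|S_k|\le w$ and $k$ is defective in no labelled sample. Let $\mathcal L$ be the set of light items. Let the side information $\mathcal I$ consist of $\mathbf G$, the labelled defective sets, and $(A_k,B_k)$ for all $k\notin\mathcal L$. It determines the labelled outcomes. Given $\mathcal I$, the memberships in $U_k\subseteq E_k$ and $B_k\subseteq[s]$, for $k\in\mathcal L$, are independent with probabilities $p$ and $\rho$.

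W.h.p., $\mathcal I$ has the following properties, uniformly in distinct tests $i,i'$.

- **(G1)** $\rho\sum_{k\in\mathcal L}\pi_{ik}=\lambda+o(1)$ and $\rho p\,|\{k\in\mathcal L:i\in E_k\}|=q\lambda+o(1)$.
- **(G2)** $\rho\sum_{k:\,i'\in S_k}\pi_{ik}\le2n^{-c_0}$.
- **(G3)** Any $r$ tests lie together in at most one $S_k$.

Indeed, an item is light with probability $1-o(1)$, even given one entry of its column in $\mathbf G$. So the numbers of light items with $i\in S_k$ and with $i\in E_k$ are binomial, with means $(1-o(1))np(1-q)$ and $(1-o(1))nq$. Chernoff's bound gives (G1). Properties (G2) and (G3) follow from Lemma 4 in Appendix A.

Fix such an $\mathcal I$. Probabilities are now conditional on it, and sums over $k$ run over $\mathcal L$. Let $\mathcal P$ be the space of multilinear polynomials of degree at most $D$ in the variables $y_\xi$.

**Theorem 4.** Let $\mathbf Y_1$ be the indicator matrix of $\bigcup_{l\in\mathcal L}F_l$, and let $\mathbf Y_1^k$ be the same matrix with $F_k$ left out of the union. For every $f\in\mathcal P$ and $k\in\mathcal L$,
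$$\mathbb E\big(f(\mathbf Y_1)-f(\mathbf Y_1^k)\big)^2\le n^{-c}\,\mathbb Ef(\mathbf Y_1)^2 .$$

### B. On the effect of one rectangle

For a set $F$ of cells, let $R_F$ be the operator on $\mathcal P$ that substitutes $y_\xi=1$ for all $\xi\in F$. Put $P_\xi=\mathrm{Id}-R_{\xi}$ and $P_T=\prod_{\xi\in T}P_\xi$.

The monomials $z_T=\prod_{\xi\in T}(1-y_\xi)$ with $|T|\le D$ form a basis of $\mathcal P$. The operator $P_\xi$ keeps those with $\xi\in T$ and annihilates the others. Hence all these operators commute, and
$$R_{F\cup F'}=R_FR_{F'},\qquad R_F=\sum_{T\subseteq F}(-1)^{|T|}P_T,\qquad P_T=0\ \text{ if }|T|>D .$$
Order the cells lexicographically, and write $F_{<\xi}$ for the cells of $F$ before $\xi$. Telescoping gives
$$\mathrm{Id}-R_F=\sum_{\xi\in F}R_{F_{<\xi}}P_\xi . \tag{4}$$

Let $K=\ln^3n$. In the next two lemmas, $\|\cdot\|$ is any seminorm on $\mathcal P$ satisfying, for all $f$ and $\xi$,
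$$\textbf{(H1)}\quad\|R_\xi f\|^2\le\beta\|f\|^2,\qquad\qquad\textbf{(H2)}\quad\sum_\xi\|P_\xi f\|^2\le K\|f\|^2 .$$

**Lemma 1.** Fix sets of tests $S$ and $V$ with $|S|\le w+1$, and a sample $j$. Let $U\subseteq[t]$ and $B\subseteq[s]$ be random, with all memberships independent and of probability at most $p$ and $\rho$, respectively. Put
$$F=\big((S\cup U)\times B\big)\cup\big((U\cap V)\times\{j\}\big).$$
Then for all $h\in\mathcal P$,
$$\mathbb E\big[(1+|U|)\,\|R_Fh-h\|^2\big]\le n^{-c}\|h\|^2 .$$

We also need to treat an item that is forced to cover a given cell. Such an item can change a polynomial greatly. The next lemma shows that the change is small on average over the items.

**Lemma 2.** Fix a cell $(i,j)$ and a set of tests $V\not\ni i$. Put
$$F_{k,j}^V=\big(A_k\times(B_k\setminus\{j\})\big)\cup\big((A_k\cap V)\times\{j\}\big).$$
Then for all $h\in\mathcal P$,
$$\sum_k\rho\pi_{ik}\,\mathbb E\Big[|A_k|\,\big\|R_{F_{k,j}^V}h-h\big\|^2\ \Big|\ i\in A_k\Big]\le n^{-c}\|h\|^2 .$$
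Terms with $\pi_{ik}=0$ are omitted. The same bound holds if the membership probability of the sets $B_k$ is reduced below $\rho$.

Both lemmas are proved in Appendix D.

### C. On the interpolation

For $\tau\in[0,1]$, let each $B_k$ have membership probability $\tau\rho$. Let $N$ be an independent noise set containing each cell independently with probability $\nu=1-e^{-(1-\tau)\lambda}$. Let $\mathbf Y_\tau$ be the indicator of $N\cup\bigcup_{k\in\mathcal L}F_k$, and let $\mathbf Y_\tau^k$ omit $F_k$. By (G1), every cell of $\mathbf Y_\tau$ is positive with probability $\mu+o(1)$. Define
$$\|f\|^2=\mathbb Ef(\mathbf Y_\tau)^2,\qquad\|f\|_k^2=\mathbb Ef(\mathbf Y_\tau^k)^2,$$
and consider a third property:
$$\textbf{(H3)}\quad\|f\|_k\le2\|f\|\quad\text{for all }f\in\mathcal P,\ k\in\mathcal L .$$

**Lemma 3.** The following holds for large $n$, uniformly in $\tau$. Properties (H1)–(H3) hold at $\tau=0$. If they hold at $\tau$, then
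$$\mathbb E\big(f(\mathbf Y_\tau)-f(\mathbf Y_\tau^k)\big)^2\le n^{-c}\|f\|^2\quad\text{for all }f\in\mathcal P,\ k\in\mathcal L, \tag{5}$$
and they hold at $\tau$ with the constants $\beta,\ K,\ 2$ replaced by $(1+\varepsilon/2)/\mu,\ K/2,\ 3/2$.

The proof is in Appendix E.

*Proof of Theorem 4.* Fix a large $n$. The quadratic forms in (H1)–(H3) are continuous in $\tau$. So the set of $\tau$ at which all three hold is closed. It contains $0$, and we let $\tau_*$ be its maximum.

Suppose $\tau_*<1$. Then $\mathbf Y_{\tau_*}$ takes every value in $\{0,1\}^{t\times s}$ with positive probability, so $\|\cdot\|$ is a norm on the finite-dimensional space $\mathcal P$. By Lemma 3, the finitely many inequalities (H1)–(H3) are strict on its compact unit sphere. They therefore persist for slightly larger $\tau$, a contradiction. Hence $\tau_*=1$, and (5) at $\tau=1$ is the claim. ∎

*Proof of Theorem 3.* Let $k$ be light and $i\in E_k$. Given $\mathcal I$, the rectangles of the non-light items are fixed. Hence $f_{ik}(\mathbf Y)-p=f(\mathbf Y_1)$ for some $f\in\mathcal P$. Since $\mathbf Y_1^k$ is independent of $m_{ik}$, Theorem 4 gives
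$$\mathbb E\big[f(\mathbf Y_1)(m_{ik}-p)\big]=\mathbb E\big[(f(\mathbf Y_1)-f(\mathbf Y_1^k))(m_{ik}-p)\big]\le n^{-c/2}\|f\|\sqrt{p(1-p)} .$$
Expanding the square and minimizing over $\|f\|$ yields
$$\mathbb E\big[(f_{ik}-m_{ik})^2\mid\mathcal I\big]\ge(1-n^{-c})\,p(1-p).$$
By (G1), this applies to $(1-o(1))tnq$ entries. Averaging over $\mathcal I$ completes the proof. ∎

**Remark 1.** The argument applies to any function of $(U_k,B_k)$, in particular to $x_{kj}$. In the middle phase, low-degree estimators therefore also fail to find the defectives.

## IV. Conclusion

We determined the exponent of the number of unlabelled samples that low-degree estimators need to complete a Bernoulli measurement matrix, and we attained it in polynomial time. Under (2), labels do not affect the statistical exponent. They affect the low-degree exponent exactly when $q>1-(1-\theta)/\gamma$.

We have not determined the subpolynomial factors at the threshold, nor treated samples with exactly $d$ defectives. It also remains open whether hardness of the middle phase follows by reduction from planted clique.

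## Appendix A: Proof of Theorem 1

**Lemma 4.** For every constant $C$ there is a constant $r\ge2$ such that, with probability at least $1-n^{-C}$, the matrix $\mathbf M$ is *regular*, meaning that:

- **(M1)** every test contains $np(1\pm n^{-c_0})$ items;
- **(M2)** any two tests share at most $n^{-c_0}/\rho$ items;
- **(M3)** $|A_k\cap A_l|<r$ for all $k\ne l$.

*Proof.* The counts in (M1) and (M2) are binomial with means $\lambda n^{1-\theta}$ and $\lambda^2n^{1-2\theta}$. By Chernoff's bound, these properties fail with probability $\exp(-n^{\Omega(1)})$. Property (M3) fails with probability at most $n^2(tp^2)^r$, and $tp^2=n^{-\theta+o(1)}$. ∎

Put $\eta=n^{-c_0/2}$. Given a set $W$ of tests, call item $l$ *shared* if $|A_l\cap W|\ge2$, and *large* if $|A_l\cap W|\ge r$. A defective item *covers* the tests that contain it.

**Lemma 5.** Fix a regular $\mathbf M$ and a set $W$ of at most $\ln^2n$ tests. For one random sample, the following hold.

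1. There are at most $|W|^r$ large items. At least $b$ shared items are defective with probability at most $\eta^b$.
2. The events "test $i$ is covered by a non-shared item", for $i\in W$, are independent of each other and of the shared items. Each has probability $\mu\pm\eta$.
3. The items that are not large cover all of $W$ with probability at most $(1+o(1))\mu^{|W|}$.

*Proof.* By (M3), an $r$-subset of $W$ lies in at most one column. By (M2), there are at most $|W|^2n^{-c_0}/\rho\le\eta/\rho$ shared items. A union bound gives part 1.

The events in part 2 depend on disjoint sets of items, each of size $(\lambda+O(n^{-c_0}\ln^2n))/\rho$. This gives part 2.

Finally, $b$ shared items that are not large cover at most $rb$ tests of $W$. So the probability in part 3 is at most
$$\sum_{b\ge0}\eta^b(\mu+\eta)^{|W|-rb}=(1+o(1))\mu^{|W|}. \qquad ∎$$

*Proof of Theorem 1.* Since $\sigma>\sigma^*$, we can choose $\varepsilon$ so that
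$$\frac{\rho^2s}{\rho+\mu^{w_1}}\ge n^{\varepsilon}.$$
Set $r_1=r\lceil4/c_0\rceil$. Fix $\mathbf G$ and a regular $\mathbf M$. Let $\phi$ be one summand in the definition of $\hat m_{ik}$, and let $W=S\cup I\cup\{i\}$.

If $k$ is defective, then $\phi=(y_{ij}-\mu)/(1-\mu)$. This equals $1$ when $m_{ik}=1$, and has mean $O(\eta)$ otherwise.

Suppose $k$ is not defective, and condition on the shared items, $b$ of which are defective. By (M3), they cover at most $rb$ tests of $I\subseteq A_k$. By Lemma 5, the factors of $\phi$ are now independent. Each has mean at most $1$ in absolute value, and each remaining test of $I$ gives a factor of mean $O(\eta)$. So in this case the mean of $\phi$ is
$$O\Big(\sum_{b\ge0}\eta^{\,b+\max\{r_1-rb,\,0\}}\Big)=O(\eta^{r_1/r})=O(n^{-2}).$$
Altogether $\mathbb E\phi=\rho(m_{ik}+O(\eta))$.

The variable $\phi$ is bounded by a constant and vanishes unless all of $S$ is positive. Only $k$ is large for $S$, so Lemma 5 gives $\mathbb E\phi^2=O(\rho+\mu^{w_1})$. Bernstein's inequality now shows that
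$$|\hat m_{ik}-m_{ik}|\le n^{-c'},\qquad c'=\min\{c_0,\varepsilon\}/4, \tag{6}$$
for all computed entries, except with probability $\exp(-n^{\Omega(1)})$.

By Chernoff's bound, a given column is skipped with probability $n^{-\Omega(1)}$. Markov's inequality bounds the number of skipped columns. The operation count follows by computing the product over $S\cup I$ once for each pair $(k,j)$.

For the last claim, let $L=\lceil1/c'\rceil$, which does not depend on $r$. Apply Lemma 4 with $C=2L+1$. Take $f_{ik}=\hat m_{ik}^L$ on computed entries, $f_{ik}=g_{ik}$ on known entries, and $f_{ik}=0$ elsewhere. The degree is $O(\ln n)$.

When (6) holds, the squared error is at most $n^{-2}$ on computed zeros and $o(1)$ on computed ones. We always have $|f_{ik}|\le n^L$, so the failure of (6) contributes $O(1/n)=o(p)$ per entry. The skipped columns contribute $o(tnp)$ in total. ∎

## Appendix B: Proof of Theorem 2

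Since $\gamma>1-\theta$, we may choose $\varepsilon$ small enough that $\mu^{w_2}=o(\rho)$. In both parts $\rho s=n^{\Omega(1)}$. Thus the frequency tests below fail with probability $\exp(-n^{\Omega(1)})$ each, which permits a union bound over $n^{O(\ln n)}$ sets. By (M3), for $b>r$, merging the $b$-subsets of any collection of columns of weight at least $b$ returns exactly those columns.

### A. The initial list

Fix a regular $\mathbf M$ and a $w_2$-set $W$. If $W$ lies in a column, it is entirely positive with probability at least $\rho$. Otherwise, split according to whether no, one, or at least two large items are defective. Lemma 5 bounds the probability by
$$(1+o(1))\Big(\mu^{w_2}+\rho\sum_{l\text{ large}}\mu^{|W\setminus A_l|}\Big)+\rho^2w_2^{2r}.$$
By (M3), at most one item has $|W\setminus A_l|<w_2/3$, and its term in the sum is at most $\mu$. The other terms total at most $w_2^r\mu^{w_2/3}=o(1)$. So the bound is at most $(\mu+o(1))\rho$. Hence Algorithm 2 w.h.p. lists exactly the columns of weight at least $w_2$.

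Together with Theorem 1, this shows that w.h.p. Algorithm 3 starts from the list $\{A_k:k\in\mathcal K\}$, where
$$\mathcal K=\{k:|A_k|\ge w_2,\ |S_k|\ge w_1+r_1\}\quad\text{or}\quad\mathcal K=\{k:|A_k|\ge w_2\}.$$
In either case $\mathcal K$ depends only on $(\mathbf M,\mathbf G)$, so we may analyse Algorithm 3 with this list on the same samples.

For each test $i$, the events $\{i\in A_k,\ k\notin\mathcal K\}$ are independent over $k$ and have probability at most $pn^{-\Omega(1)}$. Hence there is $c_1\in(0,1)$ such that, w.h.p., every test contains at most $n^{-c_1}/\rho$ items outside $\mathcal K$.

Set $r_2=r\lceil2/c_1\rceil$. A column has weight below $r_2$ with probability $n^{-a+o(1)}$. Since (2) implies $a>1$, w.h.p. no column does. Fix $(\mathbf M,\mathbf G)$ with these properties.

### B. The residuals

Let $W$ be an $r_2$-set, and suppose first that $W\subseteq A_k$ for some $k\notin\mathcal K$. By (M1), with probability at least $\rho e^{-2\lambda r_2}$, item $k$ is defective and no other item meeting $W$ is.

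On this event, $W$ lies in the residual unless some non-defective $l\in\mathcal K$ meets $W$ and has all its tests positive. There are $O(1/\rho)$ candidates $l$. For each, apply Lemma 5(3) to $w_2-r$ tests of $A_l\setminus A_k$. Conditioning items to be non-defective only lowers the chance of covering these tests, so this chance is $O(\mu^{w_2})=o(\rho)$. Therefore $W$ lies in the residual with probability at least $\rho e^{-2\lambda r_2}/2$.

Now suppose that $W$ lies in no column outside $\mathcal K$. The supports of defective items in $\mathcal K$ are always removed. So if $W$ lies in the residual, it is covered by defective items outside $\mathcal K$. Either one of the $O(1)$ large items and a second item are involved, or at least $r_2/r$ items are. The probability is at most
$$O(\rho n^{-c_1})+(r_2n^{-c_1})^{r_2/r}=o(\rho).$$
Thus, w.h.p., the list after step 2 consists of exactly the $n$ column supports, which are distinct.

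### C. The matching

The true assignment is a perfect matching. We prove uniqueness by the cycle count used in database alignment [16]. Any other matching gives a cycle of $b\ge2$ items in which each column of $\mathbf G$ agrees with the next column of $\mathbf M$. In one row, this has probability $\operatorname{tr}H^b$, where
$$H=\begin{pmatrix}1-p&q\sqrt{p(1-p)}\\ q\sqrt{p(1-p)}&p\end{pmatrix}.$$
Since $H$ is symmetric,
$$\operatorname{tr}H^b\le(\operatorname{tr}H^2)^{b/2}=\big(1-2p(1-p)(1-q^2)\big)^{b/2}.$$
The rows are independent, so the expected number of such cycles is at most
$$\sum_{b\ge2}\big(n^{1-a(1-q^2)+o(1)}\big)^b=o(1).$$
Algorithm 3 examines at most $t^{r_2}$ sets and Algorithm 2 at most $t^{w_2}$, which gives the running times. ∎

## Appendix C: Proof of Proposition 1

Let $u=\lfloor aq^2\ln n\rfloor$, and let $\mathcal N$ be the set of items with $S_k=\emptyset$ and $|A_k|=u$. Each item belongs to $\mathcal N$ independently with probability
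$$\binom tu(pq)^u(1-p)^{t-u}=q^{-u}\,n^{-a(1-q^2)+o(1)} .$$
Hence w.h.p. $|\mathcal N|q^u\ge n^{c}$ and (M3) holds. Condition on $\mathbf M$ and on all $S_k$, assuming these two properties. The zeros of $\mathbf M$ are still erased independently.

Call a pair $\{k,l\}\subseteq\mathcal N$ *exchangeable* if $A_l\setminus A_k\subseteq E_k$ and $A_k\setminus A_l\subseteq E_l$. This has probability at least $q^{2u}$. Disjoint pairs are independent. By (M3), two pairs with one common item are both exchangeable with probability at most $q^{4u-5r}$. Chebyshev's inequality shows that the number of exchangeable pairs tends to infinity in probability.

Exchanging the columns of such a pair gives a matrix that agrees with $\mathbf G$, has the same prior probability as $\mathbf M$, and induces the same law of $\mathbf Y$. Different pairs give different matrices. So the posterior probability of the true matrix tends to $0$ in probability, which proves the claim. ∎

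## Appendix D: Proofs of Lemmas 1 and 2

Property (H1) and repeated use of (H2) give, for every integer $b\ge0$,
$$\|P_\xi h\|^2\le4\beta\|h\|^2,\qquad\sum_{|T|\le b}\|P_Th\|^2\le(1+K)^b\|h\|^2 . \tag{7}$$

### A. Proof of Lemma 1

For a sample $j'$, put $Q_{j'}=\mathrm{Id}-R_{S\times\{j'\}}$, and let $Q_J=\prod_{j'\in J}Q_{j'}$. Since $Q_{j'}$ annihilates the basis monomials that avoid column $j'$, we have $Q_J=0$ for $|J|>D$. By (4), Cauchy–Schwarz, (H1) and (H2),
$$\sum_{j'}\|Q_{j'}h\|^2\le K_1\|h\|^2,\qquad K_1=(w+1)\beta^wK .$$
Iterating gives
$$\sum_{|J|\le v}\|Q_Jh\|^2\le(1+K_1)^v\|h\|^2. \tag{8}$$

*Expansion.* Let $F'=(U\times B)\cup((U\cap V)\times\{j\})$. Then
$$R_Fh=R_{S\times B}R_{F'}h=\sum_{J_1\subseteq B}\ \sum_{T\subseteq F'}(-1)^{|J_1|+|T|}Q_{J_1}P_Th .$$
For any pair $(J_1,T)$, let $I$ be the set of rows of $T$. Let $J$ be the union of $J_1$ and the set of columns of $T\setminus(V\times\{j\})$. The pair occurs in the sum exactly when $I\subseteq U$ and $J\subseteq B$. Grouping the pairs by $(I,J)$ gives
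$$R_Fh=\sum_{I\subseteq U,\ J\subseteq B}h_{I,J}.$$
The polynomials $h_{I,J}$ are not random, and $h_{\emptyset,\emptyset}=h$. They vanish unless $|I|\le D$ and $|J|\le2D$.

*One level.* Fix $|I|=u$ and $|J|=v$, with $b=u+v\ge1$. A contributing set $T$ lies in $I\times(J\cup\{j\})$, which has at most $b^2$ cells. Thus
$$|T|\le\min\{D,b^2\}\le b\sqrt D .$$
A set of at most $b^2$ cells has at most $e^{3b\sqrt D}$ subsets of size at most $D$. This follows from the bound $2^{b^2}$ if $b^2\le D$, and from $(eb^2/D)^D$ otherwise. So $h_{I,J}$ has at most $2^ve^{3b\sqrt D}$ nonzero terms.

Let $\mathcal T$ be the family of sets $T$ with at most $D$ cells, $u$ rows and at most $v+1$ columns. Each $T\in\mathcal T$ has a subset $T_0$ of size at most $b$ with the same rows and columns. To see this, view $T$ as a bipartite graph and take a spanning forest. A given $T_0$ arises from at most $e^{3b\sqrt D}$ sets $T$. By (7),
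$$\sum_{T\in\mathcal T}\|P_Th\|^2\le e^{3b\sqrt D}(4\beta)^{b\sqrt D}(1+K)^b\|h\|^2 .$$
Each pair $(J_1,T)$ belongs to only one group $(I,J)$. Cauchy–Schwarz and (8) therefore give
$$\sum_{|I|=u,\,|J|=v}\|h_{I,J}\|^2\le2^ve^{3b\sqrt D}(1+K_1)^v\sum_{T\in\mathcal T}\|P_Th\|^2\le n^{o(1)b}\beta^{wv}\|h\|^2 . \tag{9}$$
The last step uses $\sqrt D=o(\ln n)$, and the $o(1)$ is uniform in $u$ and $v$.

*Averaging.* Let $h^{u,v}$ be the sum of the $h_{I,J}$ with $I\subseteq U$, $J\subseteq B$, $|I|=u$ and $|J|=v$. It has at most $|U|^u|B|^v$ terms.

A sum $Z$ of independent Bernoulli variables satisfies $\mathbb EZ^\ell\le(\mathbb EZ+\ell)^\ell$. This follows by induction from $\mathbb EZ^\ell\le\mathbb EZ\cdot\mathbb E(Z+1)^{\ell-1}$ and Minkowski's inequality. Consequently,
$$\mathbb E\big[(1+|U|)^{u+1}\mathbf 1_{I\subseteq U}\big]\le p^u(tp+2u+2)^{u+1},\qquad\mathbb E\big[|B|^v\mathbf 1_{J\subseteq B}\big]\le\rho^v(\rho s+2v)^v .$$
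Recall that $\rho s\ge1$ and $u,v\le2D$. Cauchy–Schwarz, (9) and (3) now give
$$\mathbb E\big[(1+|U|)\|h^{u,v}\|^2\big]\le n^{o(1)b}\,p^u(\rho^2s\beta^w)^v\|h\|^2\le n^{-cb}\|h\|^2 .$$
There are $b+1$ levels with $u+v=b$. Summing over $b\ge1$ by Minkowski's inequality proves the lemma. ∎

### B. Proof of Lemma 2

Put $W_k=(S_k\cap V)\times\{j\}$ and $h_k=R_{W_k}h$. Given $i\in A_k$, we have $R_{F_{k,j}^V}h=R_Fh_k$, where $F$ is as in Lemma 1 with
$$S=S_k\cup\{i\},\qquad U=U_k\setminus\{i\},\qquad B=B_k\setminus\{j\}.$$
Also $|A_k|\le(w+1)(1+|U|)$. By Lemma 1, the conditional expectation in the statement is at most
$$2(w+1)\big(n^{-c}\|h_k\|^2+(1+tp)\|h_k-h\|^2\big).$$
Since $\|h_k\|^2\le2\|h\|^2+2\|h_k-h\|^2$ and $\sum_k\rho\pi_{ik}=O(1)$, it suffices to prove
$$\sum_k\rho\pi_{ik}\|h_k-h\|^2\le n^{-c}\|h\|^2. \tag{10}$$

Apply (4) $r$ times. Writing $W_{k,<T}$ for the cells of $W_k$ before all cells of $T$, we get
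$$h_k-h=\sum_{\substack{T\subseteq W_k\\1\le|T|<r}}(-1)^{|T|}P_Th+(-1)^r\sum_{\substack{T\subseteq W_k\\|T|=r}}R_{W_{k,<T}}P_Th .$$
There are at most $(w+1)^r$ terms. By (H1),
$$\|h_k-h\|^2\le(w+1)^r\Big(\sum_{\substack{T\subseteq W_k\\1\le|T|<r}}\|P_Th\|^2+\beta^w\sum_{\substack{T\subseteq W_k\\|T|=r}}\|P_Th\|^2\Big).$$
Sum over $k$ with weights $\rho\pi_{ik}$. Because $i\notin V$, each nonempty $T$ receives total weight at most $2n^{-c_0}$, by (G2). If $|T|=r$, it receives weight at most $\rho$, by (G3). By (7), the left side of (10) is at most
$$(w+1)^r(1+K)^r\big(2n^{-c_0}+\rho\beta^w\big)\|h\|^2 .$$
Now (3) gives (10). ∎

## Appendix E: Proof of Lemma 3

We use a standard identity [17, Ch. 8]. Let $\phi=\sum_H\hat\phi(H)\chi_H$ be the orthonormal product expansion of a function of independent Bernoulli$(\alpha)$ bits. Its total influence is
$$\sum_{\text{bits}}\alpha(1-\alpha)\,\mathbb E\big(\phi|_{\text{bit}=0}-\phi|_{\text{bit}=1}\big)^2=\sum_H|H|\,\hat\phi(H)^2 . \tag{11}$$

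### A. Small values of $\tau$

Let $\tau\le1/2$, so that $\nu\ge1-e^{-\lambda/2}$. Given the rectangles, $f(\mathbf Y_\tau)$ has degree at most $D$ in the noise bits. After averaging over the rectangles, the term of bit $\xi$ on the left of (11) equals $\nu\|P_\xi f\|^2$. Hence, with no further hypothesis,
$$\sum_\xi\|P_\xi f\|^2\le\frac D\nu\|f\|^2\le\frac K2\|f\|^2 .$$
At $\tau=0$ the cells are independent Bernoulli$(\mu)$ variables, so
$$\|f\|^2\ge\mathbb E\big[y_\xi(R_\xi f)^2\big]=\mu\|R_\xi f\|^2,\qquad\|f\|_k=\|f\|.$$
Thus (H1)–(H3) hold at $\tau=0$. For the rest of the proof, assume that they hold at a given $\tau$.

### B. Inequality (5) and the improvement of (H3)

The rectangle $F_k$ is independent of $\mathbf Y_\tau^k$, and $f(\mathbf Y_\tau)=(R_{F_k}f)(\mathbf Y_\tau^k)$. By (H3) and Lemma 1 with $V=\emptyset$,
$$\mathbb E\big(f(\mathbf Y_\tau)-f(\mathbf Y_\tau^k)\big)^2=\mathbb E\|R_{F_k}f-f\|_k^2\le4\,\mathbb E\|R_{F_k}f-f\|^2\le n^{-c}\|f\|^2 .$$
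This is (5). The triangle inequality then gives
$$\tfrac12\|f\|\le\|f\|_k\le\tfrac32\|f\|. \tag{12}$$

### C. The improvement of (H1)

Fix $\xi=(i,j)$ and put $h=R_\xi f$, which does not involve $y_\xi$. Let $\zeta_k=\mathbf 1\{\xi\notin F_k\}$. Then
$$\prod_k\zeta_k-\prod_k\mathbb E\zeta_k=\sum_k(\zeta_k-\mathbb E\zeta_k)\,\psi_k,\qquad\psi_k=\prod_{l<k}\zeta_l\prod_{l>k}\mathbb E\zeta_l\in[0,1].$$
Both $\psi_k$ and $\mathbf Y_\tau^k$ are independent of $F_k$, jointly. Therefore
$$\mathbb E\big[(\zeta_k-\mathbb E\zeta_k)\,\psi_k\,h(\mathbf Y_\tau^k)^2\big]=0 .$$
Put $\Delta_k=h(\mathbf Y_\tau)-h(\mathbf Y_\tau^k)$ and $\omega_k=\mathbf 1\{\xi\in F_k\}+\tau\rho\pi_{ik}$. Since $|\zeta_k-\mathbb E\zeta_k|\le\omega_k$,
$$\Big|\operatorname{Cov}\Big(h(\mathbf Y_\tau)^2,\prod_k\zeta_k\Big)\Big|\le\sum_k\mathbb E\Big[\omega_k\big(\Delta_k^2+2|\Delta_k|\,|h(\mathbf Y_\tau^k)|\big)\Big]. \tag{13}$$

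On the event $\xi\in F_k$, we have $R_{F_k}h=R_{F_{k,j}^V}h$ with $V=[t]\setminus\{i\}$. Apply (H3) and Lemma 2 to the first part of $\omega_k$, and apply (5) and (G1) to the second. This gives
$$\sum_k\mathbb E[\omega_k\Delta_k^2]\le n^{-c}\|h\|^2 .$$
By independence, (H3) and (G1), we also have $\sum_k\mathbb E[\omega_kh(\mathbf Y_\tau^k)^2]=O(\|h\|^2)$. Cauchy–Schwarz shows that (13) is $o(\|h\|^2)$.

Now $1-y_\xi=\mathbf 1\{\xi\notin N\}\prod_k\zeta_k$. The noise bit at $\xi$ is independent of $h(\mathbf Y_\tau)$ and the $\zeta_k$. It follows that
$$\mathbb E\big[(1-y_\xi)h(\mathbf Y_\tau)^2\big]=(1-\mu+o(1))\|h\|^2 .$$
Since $f=h$ when $y_\xi=1$,
$$\|f\|^2\ge\mathbb E\big[y_\xi h(\mathbf Y_\tau)^2\big]=(\mu-o(1))\|R_\xi f\|^2 .$$
This is (H1) with the improved constant.

### D. The improvement of (H2)

By part A we may assume $\tau>1/2$. Given $N$ and all $A_k$, regard $f(\mathbf Y_\tau)$ as a function of the Bernoulli$(\tau\rho)$ bits $x_{kj}$. Let $\mathrm{Inf}(f)$ be its total influence, averaged over $N$ and the $A_k$. We bound this quantity from both sides.

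*Upper bound.* Write $f=\sum_Tf_Tz_T$. Inclusion–exclusion gives
$$f_Tz_T=\sum_{T'\supseteq T}(-1)^{|T'\setminus T|}P_{T'}f .$$
There are at most $(ts+1)^D$ nonzero terms, each of norm at most $(4\beta)^{D/2}\|f\|$ by (7). The events $\{y_\xi=0\}$ are decreasing in the independent underlying bits, so they are positively correlated by Harris's inequality [18]. Hence $\|z_T\|^2\ge e^{-2\lambda D}$, and
$$\sum_T|f_T|\le n^{O(D)}\|f\| .$$
In particular, we may assume $\|f\|>0$.

Define the seminorm $\|f\|_*^2=\mathbb E\sum_H2^{|H|}\hat f(H)^2$, using the expansion in the bits $x_{kj}$. Given $N$ and the $A_k$, each $z_T$ is either zero or a product of distinct factors $1-x_{kj}$. Each factor contributes $(1-\tau\rho)^2+2\tau\rho(1-\tau\rho)\le1$ multiplicatively. Thus $\|z_T\|_*\le1$, and so $\|f\|_*\le n^{O(D)}\|f\|$.

Apply Jensen's inequality to the probability weights $\mathbb E\hat f(H)^2/\|f\|^2$. By (11),
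$$\mathrm{Inf}(f)\le\|f\|^2\log_2\frac{\|f\|_*^2}{\|f\|^2}=O(D\ln n)\,\|f\|^2 . \tag{14}$$

*Lower bound.* The value of $f(\mathbf Y_\tau)$ at $x_{kj}=0$ minus its value at $x_{kj}=1$ is $f_{kj}^\circ(\mathbf Y_\tau^k)$, where
$$f_{kj}^\circ=R_{A_k\times(B_k\setminus\{j\})}\big(\mathrm{Id}-R_{A_k\times\{j\}}\big)f .$$
By (4), with $V_i=\{1,\dots,i-1\}$,
$$f_{kj}^\circ=\sum_{i\in A_k}P_{(i,j)}f+e_{kj},\qquad e_{kj}=\sum_{i\in A_k}\big(R_{F_{k,j}^{V_i}}-\mathrm{Id}\big)P_{(i,j)}f .$$
Cauchy–Schwarz and Lemma 2, applied to each $P_{(i,j)}f$, give
$$\sum_k\rho\,\mathbb E\|e_{kj}\|^2\le n^{-c}\sum_i\|P_{(i,j)}f\|^2 .$$
The seminorm $\|\cdot\|$ comes from a positive semidefinite bilinear form, and the memberships in $U_k$ are independent. Bounding a second moment below by the variance and using (G1),
$$\sum_k\rho\,\mathbb E\Big\|\sum_{i\in A_k}P_{(i,j)}f\Big\|^2\ge\sum_k\rho p(1-p)\sum_{i\in E_k}\|P_{(i,j)}f\|^2=(q\lambda+o(1))\sum_i\|P_{(i,j)}f\|^2 .$$
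Combine these estimates using $\|h+h'\|^2\ge\frac12\|h\|^2-\|h'\|^2$ and (12), and sum over $j$. We obtain
$$\mathrm{Inf}(f)=\tau\rho(1-\tau\rho)\sum_{k,j}\mathbb E\|f_{kj}^\circ\|_k^2\ge c\sum_\xi\|P_\xi f\|^2 . \tag{15}$$

By (14) and (15), $\sum_\xi\|P_\xi f\|^2=O(D\ln n)\|f\|^2$. Since $D\ln n=o(K)$, this is at most $(K/2)\|f\|^2$ for large $n$. ∎
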